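\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\map}{\mathcal{L}}
\newcommand{\gl}{\mathcal{G}}
\newcommand{\train}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\title{Retraining from scratch:\\ Global and doubly exponential convergence of ISMO\\ with shallow networks for analytic observables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iterative surrogate model optimization (ISMO) fits a neural network to values of an expensive observable, minimizes the resulting cost, and adds the minimizers to the training set. We analyze this loop together with the training of the network. The surrogates are $\tanh$ networks with one hidden layer, of width polynomial in the number of samples. They are initialized afresh at each iteration, with truncated heavy-tailed inner weights, and trained to convergence by gradient descent on the mean square error. Suppose that the observable is analytic and that the cost, which need not be convex, grows quadratically away from its global minimizer. Under mild conditions on the outer cost function and the inner optimizer, we prove that ISMO locates this minimizer to accuracy $\eps$ with $O(\log\log(1/\eps))$ exact function values in expectation. It uses no gradient data, trust region or exploration term. This order is optimal, while a training set fixed in advance needs $\Omega(\log^d(1/\eps))$ values in dimension $d$. The proof rests on a training theorem in which the width does not depend on the separation of the data or on the smallest eigenvalue of the neural tangent kernel.
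\end{abstract}

\section{Introduction}
Shape design, optimal control and parameter identification for a partial differential equation (PDE) can all be written in the form
\begin{equation}\label{eq:opt}
\text{Find}\quad \bar y=\argmin_{y\in Y}\gl(y),\qquad \gl(y)=G(\map(y)).
\end{equation}
The vector $y\in Y\subset\R^d$ holds the design parameters, the \emph{observable} $\map(y)$ is computed from the solution of the PDE, and $G$ is a known cost function. Each value of $\map$ requires a PDE solve, so methods are compared by the number of values that they use.

Lye, Mishra, Ray and Chandrashekar \cite{LMRC} studied two neural network methods for \eqref{eq:opt}. The first, \emph{DNNopt}, trains a surrogate for $\map$ on a prescribed set of points and minimizes the surrogate cost. The second, \emph{iterative surrogate model optimization} (ISMO), adds the computed minimizers to the training set and repeats. They found ISMO to be much more accurate and robust, and supported this with an exponential error bound. That bound concerns an essentially convex cost and networks trained on gradients of $\map$ as well as values. It assumes that training succeeds. It also assumes, in hypothesis H7 of \cite{LMRC}, that each batch of minimizers lies within a geometrically shrinking distance of the previous one. Their experiments, in contrast, use function values and the mean square loss. Does the loop converge when it sees only values and the network is really trained by gradient descent? If so, how fast?

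There are two obstacles. The first is that ISMO is greedy, and repeated minimization of an interpolant can stall at a point that is not even a local minimizer \cite{Jones}. Random initialization offers a way out, because a very wide trained network resembles a Gaussian random function that fits the data \cite{Matthews,Lee}. Paria et al.\ \cite{Paria} and Dai et al.\ \cite{Dai} used this fact to relate retraining to Thompson sampling, and these are the closest precedents for our approach. The regret bounds of \cite{Dai} concern noisy data and networks that are infinitely wide or linearized. For Gaussian process surrogates with $N$ exact values, known rates include an algebraic rate for Thompson sampling with Mat\'ern kernels \cite{Wang} and $\exp(-cN^{1/(d+1)})$ for an upper confidence bound rule with the Gaussian kernel \cite{Iwazaki}. At a nondegenerate optimum, a branch and bound method attains $\exp(-cN/(\log N)^{d/4})$ \cite{FSZ}.

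The second obstacle is that the training points collapse onto $\bar y$ when the method succeeds. The standard convergence theorems for gradient descent need a width that is polynomial in the inverse separation of the data, or in the inverse of the smallest eigenvalue of the neural tangent kernel \cite{Du,ALS,OS}. Two training points at distance $\eps$ already push this eigenvalue below a power of $\eps$. Moreover, we will need to control the \emph{sign} of the surrogate error at $\bar y$, and this error is far smaller than the usual additive corrections for finite width.

Our first aim is to remove the second obstacle. We consider $\tanh$ networks with one hidden layer, initialized as in Algorithm \ref{alg:train}, with all weights trained. Theorem \ref{thm:train} shows that, for an analytic target and large $n$, a width polynomial in $n$ suffices for gradient descent to interpolate at \emph{any} $n$ points, however close together they are. It also describes the trained network up to a small \emph{relative} error.

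Our second and main aim is to analyze ISMO with these networks. We assume that $\map$ is analytic, that $\gl$ grows quadratically away from $\bar y$, and that $G$ and the inner optimizer satisfy the mild hypotheses (H3) and (H4) below. Theorem \ref{thm:main} then shows that, from any initial training set, the best point after $k$ iterations is almost surely within distance
\[
\exp(-\exp(ck))
\]
of the global minimizer for all large $k$. Thus $O(\log\log(1/\eps))$ PDE solves, and networks of width polynomial in $\log\log(1/\eps)$, give accuracy $\eps$. If the surrogate cost is minimized globally, most batches also concentrate at a doubly exponential rate. Newton's method with finite differences has this order once it is started near $\bar y$. Here it is obtained globally from the training loop alone. Proposition \ref{prop:lower} shows that no algorithm has a better order and that DNNopt is far slower. All these bounds count PDE solves, not gradient steps.

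Section \ref{sec:2} fixes the problem and the networks. Section \ref{sec:3} analyzes training, section \ref{sec:4} analyzes ISMO, and section \ref{sec:5} discusses the scope of the results.

\section{Preliminaries}\label{sec:2}
We take $Y=[0,1]^d$. The symbol $|\cdot|$ denotes the Euclidean norm or the induced matrix norm, and $|\cdot|_1$ is the $\ell^1$ norm. The norm $\|h\|_{C^3}$ is the largest supremum over $Y$ of a partial derivative of order at most three of a component of $h$. Positive constants $c,C$ may change from line to line. They never depend on the training set, the width, the accuracy $\eps$, or the integer $n$ introduced below.

\subsection{The optimization problem}
Let $\map=(\map^1,\dots,\map^m):Y\to\R^m$ and $G:\R^m\to\R$. We make the following hypotheses.
\begin{itemize}
\item[(H1)] $\map$ is real analytic in a neighborhood of $Y$.
\item[(H2)] There are $\bar y\in Y$ and $\gamma>0$ such that $\gl(y)\ge\gl(\bar y)+\gamma|y-\bar y|^2$ for all $y\in Y$.
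\item[(H3)] $G$ is Lipschitz on each centered ball, with a constant that grows at most polynomially in the radius. There are signs $s_1,\dots,s_m\in\{\pm1\}$ such that
\[
G(\map(\bar y)+z)\le G(\map(\bar y))+C|z|^2\quad\text{whenever $|z|\le1$ and $s_iz_i\ge0$ for all $i$.}
\]
\end{itemize}
Hypothesis (H2) allows any number of other local minima. The inequality in (H3) holds for every $G\in C^2$, with $s_i$ chosen so that $s_i\partial_iG(\map(\bar y))\le0$. It also holds for every $G$ that is monotone in each argument, such as the penalized drag in \cite{LMRC}.

\subsection{Shallow network surrogates}
For $v=(w,b)\in\R^d\times\R$, let $\varphi_v(y)=\tanh(w\cdot y+b)$. A network of width $M$ is
\[
f_\theta(y)=\frac1{\sqrt M}\sum_{j=1}^Ma_j\varphi_{v_j}(y),\qquad\theta=(\theta_j)_{j\le M},\quad\theta_j=(a_j,v_j).
\]
Fix a probability density $p$ on $\R^{d+1}$ with a finite eighth moment and with $p(v)\ge c(1+|v|)^{-C}$. Student's density with nine degrees of freedom is an example. Let $Q_n=[-n^3,n^3]^{d+1}$, and let $\pi_n$ be the density $p$ restricted to $Q_n$ and normalized. For large $n$ we have $p\le\pi_n\le2p$ on $Q_n$.

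\begin{algorithm}\label{alg:train}{\bf Training from a fresh initialization.}
\begin{itemize}
\item[{\bf Inputs}:] The values of a scalar function $h$ on a nonempty finite set $\train\subset Y$, and integers $n,M$.
\item[{\bf Goal}:] A network $h^*$ that fits these values.
\item[{\bf Step 1}:] Draw $a_j^0\sim N(0,1)$ and $v_j^0\sim\pi_n$ for $j\le M$, all independently.
\item[{\bf Step 2}:] Iterate
\[
\theta^{t+1}=\theta^t-\frac{\nabla J(\theta^t)}{d+2},\qquad J(\theta)=\frac1{2\,\#\train}\sum_{y\in\train}\big(f_\theta(y)-h(y)\big)^2 .
\]
\item[{\bf Step 3}:] If $\theta^t$ converges to some $\theta^*$, return $h^*=f_{\theta^*}$. Otherwise, by convention, $h^*=f_{\theta^0}$.
\end{itemize}
\end{algorithm}

\section{Training on clustered data}\label{sec:3}
Let $\delta_y$ denote evaluation at $y$, and let $\Lambda_n$ be the set of linear combinations of at most $n$ evaluations at points of $Y$. For finite combinations $\lambda,\lambda'$ of evaluations, put $F_\lambda(v)=\lambda(\varphi_v)$ and
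\[
\|\lambda\|_0^2=\int F_\lambda^2\,\pi_n\,dv,\qquad
\langle\lambda,\lambda'\rangle_1=\int\big(F_\lambda F_{\lambda'}+\nabla F_\lambda\cdot\nabla F_{\lambda'}\big)\pi_n\,dv .
\]
The first quantity is the variance of $\lambda(f_{\theta^0})$. The second is the form defined by the neural tangent kernel \cite{JGH}, and its seminorm satisfies $\|\lambda\|_0\le\|\lambda\|_1$.

When the points cluster, a functional with $\|\lambda\|_0=1$ can have arbitrarily large coefficients. We show that $F_\lambda$ and its first two derivatives are nevertheless bounded by a power of $n$.

\subsection{Estimates for sparse functionals}
We begin with a ridgelet representation in the manner of \cite{Murata,Candes}. For $0<\alpha\le1$, let $U_\alpha\subset\mathbb C^d$ be the $\alpha$-neighborhood of $Y$ in the maximum norm. Throughout this section, $h$ is holomorphic on $U_\alpha$, real at real points, and bounded by $H$. Every function that is real analytic near $Y$ has these properties for some $\alpha$ and $H$.

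\begin{lemma}\label{lem:ridge}
There is a real function $\rho_h$, depending linearly on $h$, such that
\[
h(y)=\int_{\R^{d+1}}\rho_h(v)\varphi_v(y)\,dv\quad(y\in Y),\qquad|\rho_h(v)|\le CHe^{-c|v|^{1/2}},
\]
where $c,C$ depend only on $d$ and $\alpha$.
\end{lemma}
\begin{proof}
Let $u$ be the product of $h$ with a cutoff of Gevrey class two that equals one on $Y$ and is supported in $U_{\alpha/2}\cap\R^d$. Then $|\partial^\beta u|\le HC^{|\beta|+1}(|\beta|!)^2$. Hence $\hat u(\xi)=\int u(z)e^{-i\xi\cdot z}dz$ satisfies $|\hat u(\xi)|\le CHe^{-c|\xi|^{1/2}}$. Let $\omega\ge0$ be a nonzero function of the same Gevrey class, supported in $[1,2]$. Then $\psi(t)=\int\omega(\tau)e^{i\tau t}d\tau$ satisfies $|\psi(t)|\le Ce^{-c|t|^{1/2}}$. Define
\[
\rho_0(w,b)=\int u(z)\psi(w\cdot z+b)\,dz=\int\omega(\tau)e^{i\tau b}\hat u(-\tau w)\,d\tau .
\]
The first formula gives the required decay when $|b|\ge C|w|$, with $C$ large, and the second gives it otherwise.

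Integrate by parts in $b$ and use $\int e^{i\tau t}\cosh^{-2}(t)\,dt=\pi\tau/\sinh(\pi\tau/2)$. This gives
\[
\int\rho_0(w,b)\tanh(w\cdot y+b)\,db=i\pi\int\frac{\omega(\tau)}{\sinh(\pi\tau/2)}\,\hat u(-\tau w)e^{-i\tau w\cdot y}\,d\tau .
\]
By Fourier inversion, the integral of the right-hand side over $w$ is $u(y)$ times the nonzero constant $i\pi\int\omega(\tau)(2\pi/\tau)^d/\sinh(\pi\tau/2)\,d\tau$. Divide $\rho_0$ by this constant and take the real part.
\end{proof}

The lower bound on $p$ shows that
\[
B(h):=\Big(\int\rho_h^2/p\,dv\Big)^{1/2}\le CH .
\]
Part (i) of the next lemma is an inequality of Markov--Nikolskii type. Analogous bounds for exponential sums, with no gap between the frequencies, appear in \cite{CKPS}.

\begin{lemma}\label{lem:markov}
There is $\kappa_1=\kappa_1(d,p)>0$ such that the following holds for $K=n^{\kappa_1}$ and all $\lambda\in\Lambda_n$.
\begin{itemize}
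\item[(i)] If $n\ge n_0(d,p)$, then $\|\lambda\|_0>0$ unless $\lambda=0$, and
\begin{equation}\label{eq:markov}
|F_\lambda(v)|,\ |\nabla F_\lambda(v)|,\ |\nabla^2F_\lambda(v)|\le K\|\lambda\|_0\quad\text{whenever }\dist(v,Q_n)\le1/K .
\end{equation}
\item[(ii)] If $n\ge n_0(d,p,\alpha,H)$, then
\begin{equation}\label{eq:target}
\Big|\lambda(h)-\int_{Q_n}\rho_hF_\lambda\,dv\Big|\le\frac{\|\lambda\|_0}n,\qquad|\lambda(h)|\le(B(h)+1)\|\lambda\|_0 .
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
Let $\mu$ be the maximum of $|\lambda(y^\beta)|$ over $\beta\in\{0,\dots,n-1\}^d$, and let $c_0=1/(4d+4)$.

\emph{Step 1: the moments control $F_\lambda$.} Choose a tensor grid in $Y$, with $n$ distinct nodes in each coordinate, that contains the support of $\lambda$. Then $\lambda$ takes the same value on a function and on its tensor Newton interpolant. In particular, $\mu=0$ implies $\lambda=0$.

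Let $v\in\mathbb C^{d+1}$ have all imaginary parts at most $c_0$ in modulus, and put $r=c_0/(1+|v|)$. For $z\in U_r$ we have $|\operatorname{Im}(w\cdot z+b)|\le1/2<\pi/4$, so $|\varphi_v(z)|\le1$. By Cauchy's estimates and the Hermite--Genocchi formula, the divided differences of $\varphi_v$ of order $\beta$ are at most $r^{-|\beta|}$ in modulus. The monomial coefficients of the corresponding Newton basis polynomial have $\ell^1$ norm at most $2^{|\beta|}$. Therefore
\begin{equation}\label{eq:growth}
|F_\lambda(v)|\le\mu\sum_\beta(2/r)^{|\beta|}\le\big(C(1+|v|)\big)^{dn}\mu .
\end{equation}

\emph{Step 2: $\|\lambda\|_0$ controls the moments.} Outside $Q_n$ we have $n\le|v|^{1/3}$. For large $n$, the decay in Lemma \ref{lem:ridge} therefore dominates the growth in \eqref{eq:growth}. This and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:tail}
\Big|\lambda(h)-\int_{Q_n}\rho_hF_\lambda\Big|\le He^{-cn^{3/2}}\mu,\qquad\Big|\int_{Q_n}\rho_hF_\lambda\Big|\le B(h)\|\lambda\|_0 .
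\end{equation}
Apply \eqref{eq:tail} to the monomials $y^\beta$, with $\alpha=1$ and $H=2^{dn}$. For large $n$ we obtain $\mu\le C2^{dn}\|\lambda\|_0+\mu/2$, and so
\begin{equation}\label{eq:mom}
\mu\le C2^{dn}\|\lambda\|_0 .
\end{equation}
This proves the first claim of (i). Substituting \eqref{eq:mom} into \eqref{eq:tail} proves (ii).

\emph{Step 3: polynomial bounds.} Let $\Sigma=\max_{Q_n}|F_\lambda|$, so that $\Sigma\ge\|\lambda\|_0$. For an interval $I$ of length $c_0$, let $E_s(I)\subset\mathbb C$ be the filled ellipse with foci at the endpoints of $I$ and major semi-axis $(c_0/2)\cosh s$. Suppose that a holomorphic function is bounded by $A$ on $I$ and by $e^{n^2}A$ on $E_1(I)$. By the three circles theorem, applied after the Joukowski map, it is bounded by $eA$ on $E_{1/n^2}(I)$. This last ellipse contains all points within distance $c_0n^{-4}/4$ of $I$.

Each point of $Q_n$ lies in a cube $\prod_iI_i\subset Q_n$ of side $c_0$. For large $n$, \eqref{eq:growth} and \eqref{eq:mom} give $|F_\lambda|\le e^{n^2}\Sigma$ on $\prod_iE_1(I_i)$. Applying the preceding estimate one coordinate at a time, we find that $|F_\lambda|\le e^{d+1}\Sigma$ on the complex $cn^{-4}$-neighborhood of $Q_n$. By Cauchy's estimates, $|\nabla^jF_\lambda|\le Cn^{4j}\Sigma$ for $j\le2$ on a neighborhood of half that size.

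It follows that $|F_\lambda|\ge\Sigma/2$ on a subset of $Q_n$ of volume at least $cn^{-4(d+1)}$. Since $\pi_n\ge n^{-C}$ on $Q_n$, we conclude that $\Sigma\le n^C\|\lambda\|_0$. This proves \eqref{eq:markov}.
\end{proof}

\subsection{Analysis of Algorithm \ref{alg:train}}
Let $V_\train$ be the span of $\{\delta_y:y\in\train\}$. Orthogonality always refers to $\langle\cdot,\cdot\rangle_1$.

\begin{theorem}\label{thm:train}
There is $\kappa=\kappa(d,p)$ with the following property. Let $h$ be holomorphic and bounded by $H$ on $U_\alpha$, and real at real points. Let $n\ge n_0(d,p,\alpha,H)$ and $M\ge n^\kappa$, and let $\train\subset Y$ be any nonempty set of at most $n$ points. Then, with probability at least $1-n^{-2}$, gradient descent in Algorithm \ref{alg:train} converges, $h^*=h$ on $\train$, and
\begin{equation}\label{eq:rel}
|\lambda(h^*)-\lambda(f_{\theta^0})|\le\frac{\|\lambda\|_0}n\qquad\text{for all $\lambda\in\Lambda_n$ orthogonal to $V_\train$.}
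\end{equation}
\end{theorem}
\begin{proof}
\emph{Step 1: the initial weights.} Let $\zeta=n^{-13}K^{-2}$, and split $Q_n$ into $L\le n^C$ cubes of diameter at most $\zeta$. Choose $\kappa$ so large that $M\ge L\zeta^{-2}$ and $M^{1/8}\ge3K^2n^8$.

Let $\omega_j$ be one of the three weights $1$, $(a_j^0)^2$ and $(\rho_h/\pi_n)(v_j^0)$. In each case $\E\omega_j^2\le n^2$ for large $n$. Consider the functions $\Phi$ on $Q_n$ whose supremum norm and Lipschitz constant are at most one. Replacing $\Phi$ by a constant on each cube and using the Cauchy--Schwarz inequality, we get
\[
\E\sup_\Phi\Big|\frac1M\sum_j\omega_j\Phi(v_j^0)-\E\,\omega_1\Phi(v_1^0)\Big|\le n\big(\sqrt{L/M}+2\zeta\big)\le3n\zeta .
\]
The supremum is thus at most $3n^4\zeta$ with probability at least $1-n^{-3}$. If $\|\lambda\|_0=\|\lambda'\|_0=1$, then \eqref{eq:markov} bounds the supremum norms and Lipschitz constants of $F_\lambda F_{\lambda'}$, $\nabla F_\lambda\cdot\nabla F_{\lambda'}$ and $F_\lambda$ by $2K^2$. Hence each of the following holds, with probability at least $1-n^{-3}$, simultaneously for all $\lambda,\lambda'\in\Lambda_n$:
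\begin{align}
\Big|\frac1M\sum_j(F_\lambda F_{\lambda'})(v_j^0)-\int F_\lambda F_{\lambda'}\pi_n\Big|&\le n^{-8}\|\lambda\|_0\|\lambda'\|_0,\label{eq:e1}\\
\Big|\frac1M\sum_j(a_j^0)^2(\nabla F_\lambda\cdot\nabla F_{\lambda'})(v_j^0)-\int\nabla F_\lambda\cdot\nabla F_{\lambda'}\,\pi_n\Big|&\le n^{-8}\|\lambda\|_0\|\lambda'\|_0,\label{eq:e2}\\
\Big|\frac1M\sum_j\Big(\frac{\rho_h}{\pi_n}F_\lambda\Big)(v_j^0)-\int_{Q_n}\rho_hF_\lambda\Big|&\le n^{-8}\|\lambda\|_0.\label{eq:e3}
\end{align}
Also, $\max_j|a_j^0|\le M^{1/8}$ with probability at least $1-n^{-3}$.

Let $N=\#\train$. By Lemma \ref{lem:markov}(i), the matrix $N^{-1}(\langle\delta_y,\delta_{y'}\rangle_1)_{y,y'\in\train}$ is positive definite. Its trace is at most $d+2$, so its eigenvalues $\sigma_i$ lie in $(0,d+2]$. Its eigenvectors, suitably scaled, give an orthonormal basis $\lambda_1,\dots,\lambda_N$ of $V_\train$ in which
\[
J(\theta)=\frac12\sum_{i=1}^N\sigma_iu_i(\theta)^2,\qquad u_i(\theta)=\lambda_i(f_\theta-h).
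\]
We have $\E\lambda_i(f_{\theta^0})^2\le1$, and $|\lambda_i(h)|\le B(h)+1$ by \eqref{eq:target}. Thus $|u(\theta^0)|_1\le n^4$ with probability at least $1-2n^{-3}$. Let $\mathcal E$ be the intersection of all these events. It has probability at least $1-n^{-2}$, and we work on it from now on.

\emph{Step 2: stability of the tangent kernel.} Let $\mathcal D$ be the convex set of all $\theta$ with $|\theta_j-\theta_j^0|\le M^{-1/4}$ for every $j$. For $\lambda\in\Lambda_n$, the $j$-th block of $\nabla_\theta\lambda(f_\theta)$ is
\[
M^{-1/2}\big(F_\lambda(v_j),\,a_j\nabla F_\lambda(v_j)\big).
\]
By \eqref{eq:markov}, this block and its derivative with respect to $\theta_j$ have norm at most $3KM^{-3/8}\|\lambda\|_0$ on $\mathcal D$. Consequently
\[
|\nabla_\theta\lambda(f_\theta)-\nabla_\theta\lambda(f_{\theta^0})|\le3KM^{-1/8}\|\lambda\|_0\le n^{-8}K^{-1}\|\lambda\|_0\qquad(\theta\in\mathcal D).
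\]
Moreover, \eqref{eq:markov}, \eqref{eq:e1} and \eqref{eq:e2} give $|\nabla_\theta\lambda(f_{\theta^0})|\le2K\|\lambda\|_0$. Using \eqref{eq:e1} and \eqref{eq:e2} again, we obtain for all $\theta,\theta'\in\mathcal D$ and $\lambda,\lambda'\in\Lambda_n$
\begin{equation}\label{eq:ntk}
\big|\nabla_\theta\lambda(f_\theta)\cdot\nabla_\theta\lambda'(f_{\theta'})-\langle\lambda,\lambda'\rangle_1\big|\le n^{-7}\|\lambda\|_0\|\lambda'\|_0 .
\end{equation}

\emph{Step 3: the length of the path.} Put $u^t=u(\theta^t)$ and $z_i^t=\sigma_iu_i^t/(d+2)$. Then
\[
\theta^{t+1}=\theta^t-\sum_iz_i^t\,\nabla_\theta\lambda_i(f_{\theta^t}),\qquad|u^t-z^t|_1=|u^t|_1-|z^t|_1 .
\]
We prove by induction that $\theta^0,\dots,\theta^t\in\mathcal D$ and
\begin{equation}\label{eq:lyap}
|u^t|_1+\frac12\sum_{s<t}|z^s|_1\le n^4 .
\end{equation}
This holds for $t=0$. Suppose that it holds for $t$. Since $|z^t|_1\le|u^t|_1$, we have $\sum_{s\le t}|z^s|_1\le2n^4$. Each neuron has therefore moved by at most $6n^4KM^{-3/8}\le M^{-1/4}$, so $\theta^{t+1}\in\mathcal D$. The mean value theorem and \eqref{eq:ntk} now give, for every $\lambda\in\Lambda_n$,
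\begin{equation}\label{eq:step}
\Big|\lambda(f_{\theta^{t+1}})-\lambda(f_{\theta^t})+\sum_iz_i^t\langle\lambda,\lambda_i\rangle_1\Big|\le n^{-7}\|\lambda\|_0|z^t|_1 .
\end{equation}
Taking $\lambda=\lambda_1,\dots,\lambda_N$ and summing yields
\[
|u^{t+1}|_1\le|u^t-z^t|_1+n^{-6}|z^t|_1\le|u^t|_1-\tfrac12|z^t|_1 ,
\]
which completes the induction.

By \eqref{eq:lyap}, $\sum_t|z^t|_1\le2n^4$, so $\theta^t$ converges. Since $z^t\to0$ and each $\sigma_i$ is positive, $u^t\to0$. This means that $h^*=h$ on $\train$. If $\lambda$ is orthogonal to $V_\train$, summing \eqref{eq:step} over $t$ gives \eqref{eq:rel}.
\end{proof}

No lower bound on the $\sigma_i$ was used. For quadratic losses, path length bounds that are free of the condition number can be found in \cite{GBR}. The $\ell^1$ estimate \eqref{eq:lyap} makes such a bound stable under the perturbation \eqref{eq:ntk}.

\subsection{The distribution of the surrogate error}
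Estimate \eqref{eq:rel} says that training preserves the initial randomness in the directions that the data do not determine. We deduce that the error at a given point takes either sign with a probability that does not degenerate as the data approach that point.

\begin{lemma}\label{lem:law}
In the setting of Theorem \ref{thm:train}, let $\#\train\le n-16$ and $e=h^*-h$.
\begin{itemize}
\item[(i)] With probability at least $1-2n^{-2}$, $e$ vanishes on $\train$ and $\|e\|_{C^3}\le C\sqrt{\log n}$.
\item[(ii)] For every $\eta>0$ there is $b_\eta>0$, depending only on $d,p,\eta$, such that for $n\ge n_0(d,p,\alpha,H,\eta)$, every $x\in Y$ and either sign $s$,
\[
\Pb\big(e|_\train=0,\ \|e\|_{C^3}\le\eta,\ s\,e(x)\ge0\big)\ge\tfrac1{10}\,b_\eta^2\exp(-2B(h)^2).
\]
\item[(iii)] There is $r_\eta>0$ such that $b_\eta$ may be replaced by $1/2$ whenever $\train$ is $r_\eta$-dense in $Y$.
\end{itemize}
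\end{lemma}
\begin{proof}
For $\nu\in\Lambda_{16}$, let $\nu^\perp\in\Lambda_n$ be $\nu$ minus its orthogonal projection onto $V_\train$. For a smooth function $g$, put $Rg(y)=\delta_y^\perp(g)$. This is $g$ minus its kernel interpolant, so it is smooth and vanishes on $\train$. Moreover $\nu(Rg)=\nu^\perp(g)$. On the event $\mathcal E$ of the preceding proof, $e$ vanishes on $\train$, and hence $e=Re$.

A difference quotient $\nu$ for $\partial^\beta$, with $|\beta|\le4$, belongs to $\Lambda_{16}$ and satisfies $|F_\nu|+|\nabla F_\nu|\le C(1+|v|)^4$. Since $p$ has a finite eighth moment,
\begin{equation}\label{eq:dq}
\|\nu^\perp\|_0\le\|\nu^\perp\|_1\le\|\nu\|_1\le C,
\end{equation}
uniformly in the step size. We pass from difference quotients to derivatives by letting the step size tend to zero.

For $a\in\R^M$, let $X_a=R\big(M^{-1/2}\sum_ja_j\varphi_{v_j^0}\big)$. Condition on inner weights that satisfy \eqref{eq:e1}. Then $X=X_{a^0}$ is a centered Gaussian field with
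\begin{equation}\label{eq:var}
\tfrac12\|\nu^\perp\|_0^2\le\operatorname{Var}\nu(X)\le2\|\nu^\perp\|_0^2\qquad(\nu\in\Lambda_{16}).
\end{equation}
By \eqref{eq:dq}, its derivatives up to order four have bounded variance. Therefore $\E\|X\|_{W^{4,2d}(Y)}\le C_*$, where $C_*$ depends only on $d$ and $p$. Recall that $W^{4,2d}(Y)$ embeds compactly in $C^3(Y)$.

On $\mathcal E$, the estimates \eqref{eq:target}, \eqref{eq:rel} and \eqref{eq:dq} give $\|e-X\|_{C^3}\le C$. Gaussian concentration gives $\|X\|_{C^3}\le C\sqrt{\log n}$ with probability at least $1-n^{-2}$. This proves (i).

Next we find $b_\eta$ such that
\begin{equation}\label{eq:small}
\Pb(\|X\|_{C^3}\le\eta/2)\ge b_\eta .
\end{equation}
With probability at least $1/2$, the field $X$ lies in the ball $\mathcal K$ of radius $2C_*$ in $W^{4,2d}(Y)$. Partition $\mathcal K$ into $L_\eta$ sets of $C^3$-diameter at most $\eta/2$. Two independent copies $X,X'$ lie in the same one of these sets with probability at least $1/(4L_\eta)$. Since $(X-X')/\sqrt2$ has the law of $X$, \eqref{eq:small} holds with $b_\eta=1/(4L_\eta)$. By compactness, there is also $r_\eta>0$ such that every element of $\mathcal K$ that vanishes on an $r_\eta$-dense set has $C^3$ norm at most $\eta/2$. If $\train$ is such a set, then \eqref{eq:small} holds with $b_\eta=1/2$.

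Now put $a_j^*=M^{-1/2}(\rho_h/\pi_n)(v_j^0)$. On $\mathcal E$, the estimates \eqref{eq:target}, \eqref{eq:rel} and \eqref{eq:e3} give
\[
|\nu(e-X_{a^0-a^*})|\le3n^{-1}\|\nu^\perp\|_0\qquad(\nu\in\Lambda_{16}).
\]
In particular, $\|e-X_{a^0-a^*}\|_{C^3}\le C/n$. For large $n$, the event in (ii) therefore occurs whenever $\mathcal E$ occurs and $a^0-a^*$ belongs to
\[
\mathcal A=\big\{a:\ \|X_a\|_{C^3}\le\eta/2,\ \ s\,X_a(x)\ge3n^{-1}\|\delta_x^\perp\|_0\big\}.
\]
Condition on the inner weights as before. By symmetry, \eqref{eq:var} and \eqref{eq:small}, we have $\Pb(a^0\in\mathcal A)\ge b_\eta/2-C/n$. This remains true if $\delta_x^\perp=0$, since the second condition in $\mathcal A$ is then void. The Cauchy--Schwarz inequality, applied to the Gaussian likelihood ratio, gives
\[
\Pb(a^0-a^*\in\mathcal A)\ge\Pb(a^0\in\mathcal A)^2\exp(-|a^*|^2).
\]
Finally, $\E|a^*|^2\le B(h)^2$, so $|a^*|^2\le2B(h)^2$ with probability at least $1/2$. The probability in (ii) is thus at least
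\[
\big(\tfrac12-n^{-3}\big)\big(\tfrac12b_\eta-C/n\big)^2\exp(-2B(h)^2)-n^{-2}.
\]
For large $n$, this proves (ii) and (iii).
\end{proof}

\section{ISMO with retrained networks}\label{sec:4}
We now run the loop of \cite{LMRC}, with Algorithm \ref{alg:train} as its training procedure and without a stopping rule.

\begin{algorithm}\label{alg:ismo}{\bf ISMO with a fresh initialization at each step.}
\begin{itemize}
\item[{\bf Inputs}:] A set $\train_0\subset Y$ of $N_0\ge1$ points, a batch size $\Delta N\ge1$, and an inner optimizer.
\item[{\bf Goal}:] Approximate the minimizer $\bar y$ of \eqref{eq:opt}.
\item[{\bf Step $k\ge0$}:] Let $n_k=N_0+k\Delta N+16$. Apply Algorithm \ref{alg:train} independently to each component of $\map$, with the set $\train_k$, with $n=n_k$, and with a width $M\ge n_k^\kappa$. Call the result $\map_k^*$. Run the inner optimizer $\Delta N$ times on $\gl_k^*=G\circ\map_k^*$ to obtain a batch $\bar\train_k\subset Y$. Evaluate $\map$ on this batch, and set $\train_{k+1}=\train_k\cup\bar\train_k$.
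\end{itemize}
\end{algorithm}

We need the inner optimizer to work only some of the time, and only for accurate surrogates.
\begin{itemize}
\item[(H4)] There are $\eta,q>0$ with the following property. Conditionally on the past and on $\map_k^*$, if $\|\map_k^*-\map\|_{C^3}\le\eta$, then with probability at least $q$ some $y\in\bar\train_k$ satisfies $\gl_k^*(y)\le\gl_k^*(\bar y)$.
\end{itemize}
Global minimization satisfies (H4) with $q=1$. Section \ref{sec:hyp} verifies it for local descent from random starting points, when $G\in C^2$ and $\bar y$ is interior.

\subsection{Analysis of Algorithm \ref{alg:ismo}}
The following deterministic lemma limits how often a smooth interpolant can be substantially wrong at a new point near $\bar y$. Such counts are related to the eluder dimension \cite{RVR}. The proof uses the determinant method of Bombieri and Pila \cite{BP}.

\begin{lemma}\label{lem:count}
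Let $A\ge1$ and $0<\eps\le1/e$. Suppose that points $y_1,\dots,y_L\in Y$ and scalar functions $g_1,\dots,g_L$ satisfy
\[
\|g_j\|_{C^3}\le A,\qquad g_j(y_i)=0\ \text{ for }i<j,\qquad|g_j(y_j)|\ge|y_j-\bar y|^2\ge\eps^2 .
\]
Then $L\le81d^2\log\log(1/\eps)+CA^{13d}$, where $C$ depends only on $d$.
\end{lemma}
\begin{proof}
Put
\[
D=\sum_{|\beta|\le2}(3-|\beta|)=\frac{(d+2)(d+3)}2\le6d^2 .
\]
Suppose that $3D$ of the points lie in a shell $r^{5/4}<|y-\bar y|\le r$, where $r<1$. The corresponding matrix $(g_j(y_i))$ is triangular, so its determinant is at least $r^{15D/2}$ in modulus.

By Taylor's theorem, row $j$ is a combination of the vectors $((y_i-\bar y)^\beta)_i$, $|\beta|\le2$, with coefficients bounded by $A$, plus a remainder with entries bounded by $CAr^3$. Expand the determinant by multilinearity in the rows. A term vanishes if it uses the same monomial twice. Each remaining term is bounded by $CA^{3D}r^{9D-D}$. Hence $r^{15D/2}\le CA^{3D}r^{8D}$, that is, $r\ge cA^{-6}$.

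Thus there is $r_0=cA^{-6}\le1/e$ such that every such shell with $r\le r_0$ contains fewer than $3D$ points. The region $\eps\le|y-\bar y|\le r_0$ is covered by at most $1+\frac92\log\log(1/\eps)$ of these shells. It therefore contains at most $81d^2\log\log(1/\eps)+3D$ points.

For each other point we have $|g_j(y_j)|\ge r_0^2$. Since $g_j$ vanishes at the earlier points, these other points are separated by at least $cr_0^2/A=cA^{-13}$. There are at most $CA^{13d}$ of them.
\end{proof}

Let $T_\eps=\min\{k:\dist(\bar y,\train_k)\le\eps\}$. At most $N_0+T_\eps\Delta N$ PDE solves are needed to reach accuracy $\eps$. By (H2) and the Lipschitz continuity of $\gl$, the sample with the lowest cost is then within $C\sqrt\eps$ of $\bar y$. So the order of convergence below also applies to a point that the user can identify.

\begin{theorem}\label{thm:main}
Assume (H1)--(H4). There are constants $P>0$ and $C$ such that Algorithm \ref{alg:ismo} has the following properties, for every initial set and every batch size.
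\begin{itemize}
\item[(a)] For all $0<\eps\le1/e$,
\[
\E T_\eps\le\frac{100d^2}P\log\log\frac1\eps+C .
\]
Almost surely, for all large $k$,
\[
\dist(\bar y,\train_k)\le\exp\Big(-\exp\frac{Pk}{100d^2}\Big).
\]
\item[(b)] If $\train_0$ is sufficiently dense in $Y$, one can take $P=q\prod_{i=1}^m\frac1{40}\exp(-2B(\map^i)^2)$.
\item[(c)] Suppose that every point of every batch is a global minimizer of its surrogate cost. Then almost surely there is a finite random constant $C'$ such that, for all $k\ge3$ and $0<\eps\le1/e$, at most
\[
C'\big(\log\log(1/\eps)+(\log k)^C\big)
\]
of the first $k$ batches contain a point at distance greater than $\eps$ from $\bar y$.
\end{itemize}
\end{theorem}
\begin{proof}
As in the analysis of linear Thompson sampling \cite{AL}, we use the steps at which the random model is optimistic. Write $e_k=\map_k^*-\map$. Call step $k$ \emph{good} if
\[
e_k|_{\train_k}=0,\qquad\|e_k\|_{C^3}\le\eta,\qquad s_ie_k^i(\bar y)\ge0\ \text{ for all }i,
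\]
and some $y_k\in\bar\train_k$ satisfies $\gl_k^*(y_k)\le\gl_k^*(\bar y)$. Here $\eta$ is the constant of (H4), which we are free to decrease.

At a good step, put $r=|y_k-\bar y|$. By (H2) and (H3),
\[
\gamma r^2\le\big(\gl(y_k)-\gl_k^*(y_k)\big)+\big(\gl_k^*(\bar y)-\gl(\bar y)\big)\le C|e_k(y_k)|+C|e_k(\bar y)|^2 ,
\]
with $C$ independent of small $\eta$. Also $|e_k(\bar y)|\le|e_k(y_k)|+\sqrt{md}\,\eta r$. Fix $\eta$ so small that the resulting term $C\eta^2r^2$ is at most $\gamma r^2/2$. Then
\begin{equation}\label{eq:good}
|y_k-\bar y|^2\le C|e_k(y_k)| .
\end{equation}
Let $g_k$ be a fixed large multiple of the component of $e_k$ that has the largest modulus at $y_k$. It vanishes at all the earlier points. By Lemma \ref{lem:count}, the number of good steps with $|y_k-\bar y|\ge\eps$ is at most
\[
L(\eps)=81d^2\log\log(1/\eps)+C .
\]

The $m$ networks of step $k$ are initialized independently of each other and of the past. By Lemma \ref{lem:law}(ii) and (H4), there are $P>0$ and $k_0$ such that each step $k\ge k_0$ is good with conditional probability at least $P$. If $\train_0$ is $r_\eta$-dense, Lemma \ref{lem:law}(iii) gives the value of $P$ stated in (b).

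At most $L(\eps)+1$ steps $k<T_\eps$ are good, and the event $\{k<T_\eps\}$ is determined before step $k$. Hence
\[
P\sum_{k\ge k_0}\Pb(k<T_\eps)\le L(\eps)+1 ,
\]
which proves the bound on $\E T_\eps$. By the strong law for bounded martingale differences, almost surely at least $0.9Pk$ of the first $k$ steps are good for all large $k$. If $\dist(\bar y,\train_k)>0$, it follows that $0.9Pk\le L(\eps)$ with $\eps=\min\{\dist(\bar y,\train_k),1/e\}$. This proves the rest of (a).

For (c), combine Lemma \ref{lem:law}(i) with the Borel--Cantelli lemma. Almost surely there is $j_0$ such that, for $j_0\le j<k$, the error $e_j$ vanishes on $\train_j$ and $\|e_j\|_{C^3}\le A:=C\log k$. Suppose that $y\in\bar\train_j$ and $|y-\bar y|>\eps$. Since $\gl_j^*(y)\le\gl_j^*(\bar y)$, hypotheses (H2) and (H3) give
\[
\gamma|y-\bar y|^2\le A^C\big(|e_j(y)|+|e_j(\bar y)|\big),\qquad|e_j(\bar y)|\le CA\dist(\bar y,\train_j).
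\]
By (a), the contribution of $e_j(\bar y)$ is at most $\gamma\eps^2/2$ as soon as $j\ge C'(\log\log(1/\eps)+\log k)$. For such $j$ we obtain $|y-\bar y|^2\le A^C|e_j(y)|$. Choose one such point from each of these batches and apply Lemma \ref{lem:count}, with a power of $A$ in place of $A$. This proves (c).
\end{proof}

Dividing the observables by a large constant, and adjusting $G$, makes $B(\map^i)\le1$. Part (b) then allows $P=300^{-m}q$, so that the coefficient of $\log\log(1/\eps)$ is quadratic in $d$ for fixed $m$ and $q$.

Part (c) addresses the robustness studied in \cite{LMRC}. Given any $\tau>0$, there is almost surely $c>0$ such that, for large $k$, all but a fraction $\tau$ of the first $k$ batches lie within $\exp(-\exp(ck))$ of $\bar y$. The range and the standard deviation of the cost on those batches are therefore doubly exponentially small.

\subsection{Discussion of the hypotheses}\label{sec:hyp}
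\begin{itemize}
\item \emph{Local optimizers.} Let $G\in C^2$ and let $\bar y$ be interior. By (H2), there is an open ball $\mathcal B\subset Y$ about $\bar y$ on which $\nabla^2\gl\ge\gamma I$. There is also a smaller concentric ball $\mathcal B'$ with $\sup_{\mathcal B'}\gl<\inf_{Y\setminus\mathcal B}\gl$. For small $\eta$, the function $\gl_k^*$ is convex on $\mathcal B$ and satisfies the same strict inequality. A descent method that starts in $\mathcal B'$ and ends at a critical point therefore minimizes $\gl_k^*$ over $\mathcal B$. With uniformly random starting points, any descent method that ends at a critical point thus satisfies (H4) with $q=\operatorname{vol}(\mathcal B')$.

\item \emph{Warm starts can fail.} Take $d=m=1$, $G(z)=z$, $\map(y)=(y-\frac12)^2$ and $\train_0=\{0\}$. The function $h(y)=\frac14+y$ has the same data. Apply Lemma \ref{lem:law}(ii) to $h$ with $\eta=\frac12$. For all large $n$ and $M\ge n^\kappa$, the first trained network fits the data and is strictly increasing with probability bounded away from zero. Its only minimizer is then $0$, so no new point is added. If later training starts from this network, nothing ever changes, and ISMO stays at a maximizer of $\gl$.

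\item \emph{Finite tolerances.} For $|y_k-\bar y|\ge\eps$, estimate \eqref{eq:good} survives an additive slack $\gamma\eps^2/4$ in the inequality of (H4). So does the bound on $\E T_\eps$. For a prescribed $\eps$, it is thus enough to stop training within $c\eps^2$ of the limit in the supremum norm, and to minimize the resulting cost to within $c\eps^2$.
\end{itemize}

\subsection{Comparison with DNNopt and with arbitrary algorithms}
Take $m=1$ and $G(z)=z$. Let $\mathcal F$ be the class of observables
\[
\map(y)=\tfrac12|y-y_0|^2+g(y),
\]
where $y_0\in Y'=[\frac14,\frac34]^d$ and $g$ is a real polynomial with $|g|\le c_1$ on $U_1$. Choose $c_1=c_1(d)$ so small that $|\nabla g|\le\frac18$ and $|\nabla^2g|\le\frac12$ on $Y$. Then $\bar y$ is interior and $\frac12I\le\nabla^2\map\le\frac32I$. With a global inner optimizer, the constants in Theorem \ref{thm:main}(a) depend on $\map$ only through $\alpha$, $H$ and $\gamma$, so they are uniform over $\mathcal F$.

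Part (b) below adapts the classical bound on the order of root-finding methods \cite{BWW} to randomized minimization.

\begin{proposition}\label{prop:lower}
Consider a method that estimates $\bar y$ from $N\ge1$ values of $\map$.
\begin{itemize}
\item[(a)] If the $N$ points are fixed in advance, then for some $\map\in\mathcal F$ its error is at least $\exp(-CN^{1/d})$ with probability at least $1/2$.
\item[(b)] If the points are chosen adaptively, possibly at random, then for some $\map\in\mathcal F$ its error is at least $\exp(-CN2^N)$ with probability at least $1/2$.
\end{itemize}
\end{proposition}
\begin{proof}
(a) Choose $\ell\le CN^{1/d}$ with $(\ell+1)^d>N+1$. Some nonzero polynomial $g$, of degree at most $\ell$ in each variable, vanishes at the $N$ points and at the center of $Y$. Normalize it by $\max_{Y'}|g|=1$. Then $|\nabla g(y_0)|\ge c$ at some $y_0\in Y'$, and Bernstein's growth inequality gives $|g|\le C^\ell$ on $U_1$. The functions $\frac12|y-y_0|^2$ and $\frac12|y-y_0|^2+c_1C^{-\ell}g$ belong to $\mathcal F$ and have the same data. Their minimizers are at least $cC^{-\ell}$ apart.

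(b) Let $y_0$ be the center of $Y$. Let $g=c_12^{-N-2}\sum_{j=0}^{N+1}\xi_jt^j$, where $t$ is the first coordinate of $y$ and $\xi$ is uniform on $[-1,1]^{N+2}$. By averaging, it suffices to treat a deterministic method. Count its output as query number $N+1$. Let $t_k$ and $\bar t$ be the first coordinates of the $k$-th query and of $\bar y$.

For a number $0<x\le\frac12$ to be chosen, put $\eps_k=x^{2^{k-1}}=x\prod_{i<k}\eps_i$. Let $\Omega$ be the event that $|\xi_j|\le1-1/(4N+8)$ for all $j$, so that $\Pb(\Omega)\ge3/4$. Let $\Omega_k$ be the event that $\Omega$ occurs and $k$ is the first index with $|t_k-\bar t|\le\eps_k$. On $\Omega_k$ we have $|t_k-t_i|\ge\eps_i/2$ for $i<k$, and $|\partial_1\map|\le2\eps_k$ at the $k$-th query.

Given the first $k-1$ answers, the vector $\xi$ is uniform on an affine slice of the cube. This slice is parallel to the coefficient vector $\xi'$ of $\prod_{i\le k}(t-t_i)$, whose entries are at most $2^k$ in modulus. Condition further on the line $\{\xi+s\xi':s\in\R\}$. Then $\xi$ is uniform on a chord. If this chord meets $\Omega_k$, its length in the parameter $s$ is at least $2^{-k}/(2N+4)$. In that case, the value of $\partial_1\map$ at the $k$-th query varies along the chord at the constant rate
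\[
c_12^{-N-2}\prod_{i<k}|t_k-t_i|\ge C^{-N}\prod_{i<k}\eps_i .
\]
Hence $\Pb(\Omega_k)\le C^N\eps_k/\prod_{i<k}\eps_i=C^Nx$. Choose $x=e^{-C'N}$, with $C'$ so large that $\sum_{k\le N+1}\Pb(\Omega_k)\le1/4$. With probability at least $1/2$, the error then exceeds $\eps_{N+1}=\exp(-C'N2^N)$.
\end{proof}

On the class $\mathcal F$, DNNopt with a prescribed training set therefore needs $\Omega(\log^d(1/\eps))$ values, whatever network it uses. ISMO needs $O(\log\log(1/\eps))$, and no method improves on this order.

\section{Discussion}\label{sec:5}
Under (H1)--(H4), ISMO with freshly initialized shallow networks finds the global minimizer from function values alone, at the optimal order in $\eps$. Exploration comes from the initialization. By Theorem \ref{thm:train}, gradient descent preserves its randomness at every scale of the training set, even at polynomial width. A fixed proportion of the surrogates are therefore optimistic at $\bar y$. Such a surrogate either proposes a very good point or is wrong at the point that it proposes, and Lemma \ref{lem:count} shows that the second outcome is rare. The assumptions of convexity, gradient data, successful training and contracting batches in \cite{LMRC} are not needed.

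The results have the following limits.
\begin{itemize}
\item The networks have one hidden $\tanh$ layer, a growing width, truncated heavy-tailed inner weights and no weight decay, and they stay close to their initialization. The experiments of \cite{LMRC} use deep ReLU networks of fixed size, which we do not cover.
\item The exponent $\kappa$ is large, and our additive constants grow rapidly with $d$. Without the rescaling and the dense initial set discussed after Theorem \ref{thm:main}, the constant $P$ can be very small. We make no claim to remove the curse of dimensionality from the global phase of the search.
\item The values of $\map$ and the arithmetic are exact. The width does not depend on the separation of the data, but the number of gradient steps does, and we have not bounded it.
\item Hypothesis (H2) excludes manifolds of minimizers, and (H1) excludes observables that lose analyticity, as can happen in flows with shocks. The corresponding rates in these cases are not addressed here.
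\end{itemize}

\end{document}
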